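# Private Resource Allocation Under Changing Demand: With a Spending Plan, $S$ Changes Cost $\sqrt S$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online allocation of $m$ resources under joint differential privacy, when requests come from unknown distributions that change over time. We ask how large the budgets must be to collect a $1-\alpha$ fraction of the reward of the best policy that follows a given *spending plan*. Let $D=m/\varepsilon$ for pure privacy and $D=\sqrt{m\ln(1/\delta)}/\varepsilon$ for approximate privacy. If the horizon consists of $S$ stationary pieces, we show that the answer is
$$\widetilde\Theta\Big(\frac1{\alpha^2}+\frac D\alpha\min\Big\{\sqrt S,\frac1\alpha\Big\}\Big).$$
Our dual algorithms know neither the change points nor their number. The matching lower bound holds even if both are known. It shows that under arbitrary change, privacy multiplies the non-private budget $1/\alpha^2$ by $D$, so the offline budget $\widetilde O(D/\alpha)$ cannot be attained online.

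## 1 Introduction

In online resource allocation (ORA), a decision maker holds $B$ units of each of $m$ resources and serves $T$ agents, one per round. Each agent reveals a reward function and a cost function, and receives an action. Since budgets are shared, what one agent receives leaks information about the others. *Joint differential privacy* (JDP) prevents this: the actions given to all other agents must be insensitive to any single request (Kearns et al., 2014).

The offline problem is well understood. Huang and Zhu (2018) show that budgets $\widetilde\Theta(\sqrt m/(\alpha\varepsilon))$ are necessary and sufficient for $(\varepsilon,\delta)$-JDP with additive loss $\alpha T$. Their online algorithm needs budgets larger by a factor $\sqrt T$, and it needs agents to arrive in random order. This leaves open how much budget privacy requires online, and whether near-optimal private allocation is possible at all when demand is not stationary.

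Under arbitrary change, even a non-private learner cannot approach the hindsight optimum (Balseiro and Gur, 2019). Stradi et al. (2025) get around this by giving the learner a spending plan and requiring the baseline to follow it. Their key observation is that such a baseline can be compared with the learner one round at a time, *whatever prices the learner posts*. Shrinking the plan slightly then pays for errors in tracking it. We use this idea for privacy, which forces prices to be noisy and out of date.

**Contributions.** We determine the budget needed for private ORA with a spending plan, up to logarithmic factors, at every level of non-stationarity.

* If the distribution may change in every round, $B=\widetilde O(D/\alpha^2)$ suffices (Theorem 3.1).
* If there are $S$ stationary pieces with unknown endpoints, $B=\widetilde O(1/\alpha^2+D\sqrt S/\alpha)$ suffices (Theorem 4.5). Each change can cause about $D$ units of misallocation before it is noticed, which suggests a total cost of $DS$. We obtain $D\sqrt S$ by tying market-clearing prices to a price that tracks the plan, and by adopting each new price at a random time.
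* The smaller of these two bounds is optimal, for both pure and approximate privacy (Theorem 5.2).

For $B=\Theta(T)$, the optimal regret is therefore $\widetilde\Theta(\sqrt T+\min\{D\sqrt S,\sqrt{DT},T\})$.

**Comparison with (Huang and Zhu, 2018; Yang et al., 2026).** The online condition of Huang and Zhu is $B=\widetilde\Omega(D\sqrt T/\alpha)$. Since $B\le T$, it implies $B=\widetilde\Omega(D^2/\alpha^2)$. Our budget is smaller even when the distribution changes in every round, and our guarantee is multiplicative. On the other hand, they allow a randomly ordered fixed population, while our requests are independent. Yang et al. (2026) study online allocation under both standard and joint differential privacy. To our knowledge, no earlier work quantifies how changing demand affects the cost of privacy. Appendix A discusses further work and credits the techniques we borrow.

## 2 Preliminaries

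Let $\mathcal X$ be a finite action set and $\Xi$ the set of distributions over it. A *request* is a pair $z=(f,c)$ with $f:\mathcal X\to[0,1]$ and $c:\mathcal X\to[0,1]^m$. A void action has zero reward and cost in every request. The learner knows a *spending plan* $B_1,\dots,B_T\in[0,1]^m$ with $\sum_tB_t[i]=B$ for all $i$. Inequalities and scalar functions act on vectors coordinatewise.

> **Protocol 1 (Learner-Environment Interaction).** An adversary fixes unknown distributions $P_1,\dots,P_T$. In round $t$, a request $z_t=(f_t,c_t)\sim P_t$ is drawn independently. The learner observes it, chooses $x_t\in\mathcal X$, earns $f_t(x_t)$ and pays $c_t(x_t)$.

A *piece* is a maximal interval of rounds on which $(P_t,B_t)$ is constant. The baseline is $\mathrm{OPT}=\sum_t\mathrm{OPT}_t$, where
$$\mathrm{OPT}_t=\sup_{\xi(\cdot)}\big\{\mathbb E[f(x)]:\ \mathbb E[c(x)]\le B_t\big\},\qquad z=(f,c)\sim P_t,\quad x\sim\xi(z)\in\Xi .$$

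**Remark (Relation to other baselines).** The mixture may depend on the realized request, so $\mathrm{OPT}$ is at least the dynamic baseline of Stradi et al. With one piece, it is at least the expected hindsight optimum.

**Performance Metrics.** The regret is $\mathrm{OPT}-\mathbb E\sum_tf_t(x_t)$. For $\alpha,\beta\in(0,1)$, an algorithm is *$(\alpha,\beta)$-accurate* on an instance if it exceeds some budget with probability at most $\beta$ and
$$\mathbb E\textstyle\sum_tf_t(x_t)\ge(1-\alpha)\mathrm{OPT}-\beta .$$
It is *$(\varepsilon,\delta)$-JDP* if, for all request sequences that differ only in some round $t$ and all events $E$,
$$\Pr[(x_s)_{s\ne t}\in E]\le e^\varepsilon\Pr[(x'_s)_{s\ne t}\in E]+\delta .$$
We take $\varepsilon\le1$. We set $D=m/\varepsilon$ if $\delta=0$, and $D=\sqrt{m\ln(1/\delta)}/\varepsilon$ if $0<\delta\le1/e$. Our algorithms use the parameters
$$K=\Big\lceil20\ln\frac{2mT}\beta\Big\rceil,\quad\tau=\frac\beta{8mT},\quad R=\frac{24T^2}\beta,\quad\eta=\frac{8K}{\alpha B},\quad\rho_t=\Big(1-\frac\alpha2\Big)B_t ,$$
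and the potential $\Phi(u)=\sum_i\varphi(u[i])$ with $\varphi(u)=\frac\beta{8m}e^{\eta u}$. We call $\rho_t$ the *shrunk plan*. Tildes hide powers of $K$ and of $\ln(1/\delta)$, which we do not optimize. Convex programs are assumed to be solved exactly.

**Posted Prices.** For a request $z$ and prices $\lambda\in\mathbb R^m$, define
$$g_z(\lambda)=\max\Big\{\mathbb E_\xi[f]-\lambda\cdot y-\tfrac\tau2\|\mathbf 1-y\|_2^2:\ \xi\in\Xi,\ \mathbb E_\xi[c]\le y\le\mathbf 1\Big\}.$$
The optimal $y$ is unique. We denote it by $y_z(\lambda)$ and call it the *booked cost*. To *post* $\lambda_t$ in round $t$ means to draw $x_t$ from an optimal $\xi$ and to book $y_t=y_{z_t}(\lambda_t)$. The next lemma is the spending-plan argument of Stradi et al., in the form we need.

**Lemma 2.1.** *For every $\lambda\ge0$ and $\theta\in[0,1]$, posting $\lambda$ in round $t$ gives*
$$\mathbb E[f_t(x_t)]\ge\theta\,\mathrm{OPT}_t+\lambda\cdot(\mathbb E[y_t]-\theta B_t)-\tau m .$$

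**Private Counters.** A counter estimates the prefix sums of a stream of vectors (Dwork et al., 2010; Chan et al., 2011). It releases a noisy sum for each completed dyadic interval, and answers a prefix by adding at most $K$ of these. Each noise coordinate is Laplace with scale $4KD$ if $\delta=0$, and Gaussian with variance $32KD^2$ otherwise.

We use at most $T+1$ counters and draw their noise in advance. The noise is *tame* if all its coordinates are at most $4K^2D$ in absolute value. Every prefix estimate then has error at most $N:=4K^3D$. The noise fails to be tame with probability at most $8mT^2e^{-K}\le\beta/(8T)$.

## 3 Private Allocation Under Arbitrary Change

Our first algorithm prices each resource by its estimated deviation from the shrunk plan.

> **Algorithm 1 (Private Dual Algorithm).** For $t=1,\dots,T$:
> 1. Read a counter's estimate $\widetilde Q_{t-1}$ of $Q_{t-1}=\sum_{s<t}(y_s-\rho_s)$.
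> 2. Post $\lambda_t=\varphi'(\widetilde Q_{t-1})$.
> 3. Feed $y_t-\rho_t$ to the counter.

### 3.1 Theoretical Results

The counter's error distorts each price by a factor of at most $e^{\eta N}$. We absorb this into the parameter $\theta$ of Lemma 2.1. The proof is in Appendix B.

**Theorem 3.1.** *Algorithm 1 is $(\varepsilon,\delta)$-JDP. If $B\ge200K^4D/\alpha^2$, it is $(\alpha,\beta)$-accurate on every instance.*

The bound does not depend on the smallest entry of the plan, which may be zero.

## 4 Private Allocation With Few Changes

Algorithm 1 pays for noise in every round. To pay only a few times per piece, we hold prices fixed for long periods, and choose them so that demand nearly matches the plan. The price of Algorithm 1 is kept as a *peg*. A price may exceed its peg only for a resource that is being overspent, and may fall below it only for one that is being underspent.

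The horizon is divided into *phases*, and each phase into *windows* of nominal lengths $8K,16K,32K,\dots$. The last window of a phase may be cut short. Windows are numbered consecutively across phases. Let $M=10^6K^6$.

> **Algorithm 2 (Pegged Dual Algorithm).** A main counter is fed $y_t-\rho_t$ in every round. In window $j$, with nominal length $n_j$ and current shrunk plan $\rho$:
> 1. Set $h_j=M(D+\sqrt{n_j\rho})$, $\ \chi_j=h_j/(16K)$ and $\sigma_j=900\,\eta h_j^2$.
> 2. Let $u_j$ be the main counter's estimate minus $\sum_{j'<j}\sigma_{j'}$. If $\varphi'(u_j[i])>R$ for some $i$, *halt*: play the void action and book nothing from now on.
> 3. If the window opens a phase, set the peg $r_j=\varphi'(u_j)$, the *candidate* $\pi_j=r_j$, and $U_j=0$.
> 4. Otherwise, set $r_j=\varphi'(u_{j-1})$ and compute $\pi_j=\mathrm{Clear}(n_j,\rho,h_j,r_j)$ on the requests of window $j-1$. Draw $\ell\in\{0,\dots,K-1\}$ with probability $2^\ell/(2^K-1)$, and set $U_j=\ell n_j/K$.
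> 5. Start a *trial counter*. Feed it $y_{z_t}(\pi_j)-\rho$ during windows $j$ and $j+1$ of this phase, whichever price is posted.
> 6. Post $\pi_{j-1}$ in the first $U_j$ rounds of the window, and $\pi_j$ in the others.
> 7. After each round $t$, test the candidates whose trial counters are running. End the phase if a test fails or if $B_{t+1}\ne B_t$.

To define the test, let $Z_j(I)=\sum_{t\in I}(y_{z_t}(\pi_j)-\rho)$ for an interval $I$, and let $\widetilde Z_j(I)$ be the trial counter's estimate of it. Resource $i$ is *off peg* if $|\pi_j[i]-r_j[i]|>\tau$. Write $s_j=\operatorname{sign}(\pi_j-r_j)$. The test passes if every interval $I$ of rounds monitored so far satisfies
$$|\widetilde Z_j(I)|\le7h_j,\qquad s_j[i]\,\widetilde Z_j(I)[i]\ge\frac{h_j[i]\,|I|}{2n_j}-2\chi_j[i]\quad\text{for all off-peg }i. \tag{1}$$

Line 4 uses $u_{j-1}$ so that the peg is fixed before the training requests arrive. The candidate is computed by recursive regularization of the dual objective, with an $\ell_1$ penalty for leaving the peg.

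> **Algorithm 3 ($\mathrm{Clear}(n,\rho,h,r)$).** Split the $n/2$ requests into equal groups $G_1,\dots,G_K$. Let $\|\lambda\|$ be the $\ell_{K/(K-1)}$ norm of $(h[i]\lambda[i])_i$. Set $\omega_k=2^{-k}mTR$ and $\lambda^0=0$.
> 1. For $k=1,\dots,K$, let $\Psi_k(\lambda)=\sum_{l=0}^{k-1}\frac{\|\lambda-\lambda^l\|^2}{24K\omega_l}$. Obtain $\lambda^k$ by privately minimizing (Lemma E.3), over $\mathbb R^m$,
> $$2K\sum_{z\in G_k}g_z(\lambda)+n\rho\cdot\lambda+h\cdot|\lambda-r|+\Psi_k(\lambda).$$
> 2. Return $\lambda^K$ clipped to $[0,R]^m$.

### 4.1 Theoretical Results

Proofs are in Appendix C. We assume that the instance has at most $S$ pieces and that, for a large absolute constant $A$,
$$B\ge AK^{13}\big(\alpha^{-2}+D\sqrt S/\alpha\big). \tag{2}$$

We first show that on stationary data, Clear makes the excess demand small and gives it the required sign.

**Lemma 4.1.** *Fix $n\le2T$, $\rho\in[0,1]^m$ and $r\in(0,R]^m$, with $h=M(D+\sqrt{n\rho})\le T$. Let $\pi$ be the output of Clear on i.i.d. requests from $P$, and let $d=n(\mathbb E_{z\sim P}[y_z(\pi)]-\rho)$. With probability at least $1-5mT^3e^{-K}$, we have $|d|\le2h$, and $\operatorname{sign}(\pi[i]-r[i])\,d[i]\ge h[i]/2$ for every off-peg $i$.*

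The next three lemmas hold conditionally on any tame value of the counter noise. Let $J$ be the number of windows run. Let $I_j$ be the interval, possibly empty, in which candidate $j$ is posted. Define
$$Z_j=Z_j(I_j),\qquad Y_j=\sum_{j'\le j}(Z_{j'}-\sigma_{j'}).$$

A change just after a candidate is adopted can make $(\pi_j-r_j)\cdot Z_j$ negative. The random adoption time $U_j$ cancels this risk in expectation.

**Lemma 4.2.** $\ \mathbb E\sum_{j\le J}(\pi_j-r_j)\cdot Z_j\ge-\beta/4$.

We may therefore account for spending at the pegs, which follow the potential.

**Lemma 4.3.** *For every $j\le J$, $\ \Phi(Y_j)-\Phi(Y_{j-1})\le r_j\cdot Z_j$.*

Neither of these two lemmas uses stationarity. The number of pieces matters only through the allowances $\sigma_j$, which must fit in the budget saved by shrinking the plan.

**Lemma 4.4.** *With probability at least $1-\beta/8$, there are at most $S$ phases and $\sum_j\sigma_j\le\alpha B/8$.*

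Together, the lemmas give our main upper bound.

**Theorem 4.5.** *Algorithm 2 is $(\varepsilon,\delta)$-JDP. Under (2), it is $(\alpha,\beta)$-accurate on every instance with at most $S$ pieces.*

Neither algorithm takes $S$ as input. Running Algorithm 1 when $B\ge200K^4D/\alpha^2$, and Algorithm 2 otherwise, attains the bound in the abstract.

## 5 Lower Bound

Let $T=4B$, $B_t=\frac14\mathbf 1$ and $\mathcal X=\{0,1\}^m$. We use two kinds of request.

* A *market request* has values $p\in[0,1]^m$ and availabilities $a\in\{0,1\}^m$. Its cost is $c(x)[i]=a[i]x[i]$ and its reward is $p\cdot c(x)/m$.
* A *filler* has cost $c(x)=x/4$ and reward $\mathbf 1\cdot c(x)/m$.

Within a piece, $p$ is fixed and the bits $a[i]$ are independent with means $q[i]$. The hidden vector $q$ is uniform on $[\frac14,\frac34]^m$. Write $w=q-\frac12\mathbf 1$.

### 5.1 Theoretical Results

A private algorithm cannot learn $q$ from few requests, so it spends more on the resources that happen to be more available. Define $\mathrm{err}(\nu)=\sqrt{\varepsilon\nu/(8m)}$ if $\delta=0$, and $\mathrm{err}(\nu)=\frac\nu8(\varepsilon/\sqrt m+2\delta)$ otherwise.

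**Lemma 5.1.** *Fix the requests before a piece, its values $p$, and the positions of its $\nu$ market requests. Let its other requests be fillers. Let $C$ be the total cost of the market requests under an online $(\varepsilon,\delta)$-JDP algorithm. For every fixed $\mathcal A\subseteq[m]$,*
$$\sum_{i\in\mathcal A}\mathbb E\big[w[i]C[i]\big]\ge\frac1{300}\Big(\sum_{i\in\mathcal A}\mathbb E\,C[i]-\frac{m\nu}{16}\Big)-m\nu\,\mathrm{err}(\nu).$$

We let the values of the next piece move in the direction $w$. The algorithm then overspends just before a resource becomes more valuable, and underspends just before it becomes less valuable. The values form a martingale, so they can take $S$ steps of size about $1/\sqrt S$. Each step costs the algorithm about $D/\sqrt S$. The proofs are in Appendix D.

**Theorem 5.2.** *There are absolute constants $c,B_0>0$ such that the following holds. Let $B\ge B_0$ be an integer, $T=4B$ and $\delta\le1/T$. Let $D_0=m/\varepsilon$ if $\delta=0$, and $D_0=\sqrt m/\varepsilon$ otherwise. Suppose that an online $(\varepsilon,\delta)$-JDP algorithm exceeds a budget with probability at most $1/T$ on every instance with the uniform plan and at most $S$ pieces. Then on one such instance its regret is at least*
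$$c\Big(\sqrt B+\min\big\{D_0\sqrt S,\ \sqrt{D_0B},\ B\big\}\Big),$$
*even if it is told the change points. In particular, for $\alpha$ below an absolute constant, $(\alpha,1/T)$-accuracy requires $B=\Omega\big(\alpha^{-2}+\frac{D_0}\alpha\min\{\sqrt S,1/\alpha\}\big)$.*

# Appendix

Appendix A covers related work. Appendices B, C and D contain the proofs for Sections 2–3, 4 and 5, respectively. Appendix E collects technical lemmas, including the privacy analysis.

## A Related Works

**Spending Plans.** The per-round baseline, the shrunk plan and the mixing of the baseline with the void action come from Stradi et al. (2025). Unnormalized exponential prices, and the use of bounded revenue to prove feasibility, come from Ghuge et al. (2025). Balseiro et al. (2023) and Faw et al. (2026) allocate using historical samples. Braverman et al. (2026) compete with experts whose cumulative spending stays near a plan. These works do not consider privacy.

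**Private Allocation.** Hsu et al. (2014) introduced the approach of publishing private prices, computed with counters, to which each agent responds. Huang and Zhu (2019) reach the optimal offline budget in linear time. Our lower bound for $\delta>0$ uses fingerprinting (Bun et al., 2014; Dwork et al., 2015). The loss it exhibits resembles that of a private market maker (Cummings et al., 2016), although our adversary is oblivious and the algorithm need not use prices.

**Optimization.** Recursive regularization is due to Allen-Zhu (2018). Foster et al. (2019) observed that its sample cost is only logarithmic in the smoothness, and Arora et al. (2023) made it private. Asi et al. (2021) treat private optimization in $\ell_1$ geometry. Our solvers are output perturbation (Chaudhuri et al., 2011) and a noisy form of dual averaging (Xiao, 2010). The law of the adoption time is modeled on randomized ski rental (Karlin et al., 1994).

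## B Omitted Proofs for Arbitrary Change

**Proof of Lemma 2.1.** Take a feasible baseline policy, with mean reward $v^*$ and mean cost $c^*$ on the request $z_t$. Mix it with the void action, with weights $\theta$ and $1-\theta$, and book $\theta c^*$. This is feasible in the definition of $g_{z_t}$, so
$$\mathbb E[f_t(x_t)\mid z_t]-\lambda\cdot y_t\ge\theta(v^*-\lambda\cdot c^*)-\tau m .$$
Take expectations, use $\mathbb E c^*\le B_t$ and $\lambda\ge0$, and take the supremum over policies. ∎

We will use two facts about the potential, both immediate from the parameters:
$$\Phi(0)=\beta/8,\qquad\Phi(u)<R\ \Longrightarrow\ u\le K/\eta=\alpha B/8. \tag{3}$$

**Proof of Theorem 3.1.** Privacy is Lemma E.4. Fix tame noise and let $\kappa=e^{\eta(N+1)}$. The assumption on $B$ gives $\eta(N+1)\le\alpha/4$.

Since $|Q_t-\widetilde Q_{t-1}|\le N+1$, we have $\lambda_t/\kappa\le\varphi'(Q_t)\le\kappa\lambda_t$. By convexity,
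$$\Phi(Q_t)-\Phi(Q_{t-1})\le\varphi'(Q_t)\cdot(y_t-\rho_t)\le\kappa\,\lambda_t\cdot(y_t-\theta B_t),$$
where $\theta=\kappa^{-2}(1-\alpha/2)\ge1-\alpha$.

Summing over $t$ gives $\sum_t\lambda_t\cdot(y_t-\theta B_t)\ge-\beta/8$. The price $\lambda_t$ is independent of $z_t$, so Lemma 2.1 bounds the expected reward below by $(1-\alpha)\mathrm{OPT}-\beta/4$. Noise that is not tame costs at most another $\beta/8$.

By Lemma E.1, $\lambda_t\cdot y_t\le2$. The same sum therefore gives $\Phi(Q_T)\le\beta/8+2\kappa T<R$. By (3), $\sum_ty_t\le(1-\alpha/4)B$, and Lemma E.2 gives feasibility. The total failure probability is at most $\beta/4$. ∎

## C Omitted Proofs for Few Changes

A window either has nominal length $8K$ or follows a complete window of half its length with the same plan. Hence $n_j\le2T$ and $n_j\rho\le2B$. Condition (2) then gives $900\eta h_j\le1$. Together with the choice of $M$, this yields
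$$\sigma_j\le h_j\le T,\qquad 2\le2N\le\chi_j .$$
Whenever $h=M(D+\sqrt{n\rho})$, we also have $h\ge M$, and so
$$\sqrt{n\rho+2h}\le3h/\sqrt M,\qquad K\le h/\sqrt M. \tag{4}$$

**Proof of Lemma 4.1.** We use facts (F1)–(F3) from Appendix E. Define
$$F(\lambda)=n\,\mathbb E_{z\sim P}[g_z(\lambda)]+n\rho\cdot\lambda+h\cdot|\lambda-r| .$$
Choosing the void action and $y=\rho$ shows that $g_z(\lambda)\ge-\rho\cdot\lambda-\tau m$. Thus $F$ is coercive. Let $a_k$ minimize $F+\Psi_k$, with $\Psi_0=0$. The optimality condition is
$$n\big(\mathbb E[y_z(a_k)]-\rho\big)[i]\ \in\ h[i]\,\partial|\cdot|\big(a_k[i]-r[i]\big)+\nabla\Psi_k(a_k)[i]. \tag{5}$$

*Location of the minimizers.* Suppose that $|\nabla\Psi_k(a_k)|\le h/4$. If $a_k[i]\le0$, then $y_z(a_k)[i]=1$ by Lemma E.1. The left side of (5) is then nonnegative and the right side is negative, which is impossible. So $a_k>0$.

If $a_k[i]>R$, then $y_z(a_k)[i]\le2/R$. The left side is then at most $1$ and the right side is at least $3h[i]/4$, which is also impossible. Thus $a_k\in[0,R]^m$. In particular, $\|a_0-\lambda^0\|\le\omega_0$.

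*Induction.* Assume that $\|a_l-\lambda^l\|\le\omega_l$ for all $l<k$. The point $a_l$ minimizes $F+\Psi_l$, and $a_{l+1}$ minimizes the same function plus a multiple of $\|\cdot-\lambda^l\|^2$. Hence
$$\|a_{l+1}-\lambda^l\|\le\|a_l-\lambda^l\|\le\omega_l\qquad(l<k).$$
It follows that $\|\lambda^{l+1}-\lambda^l\|\le\frac32\omega_l$ for $l\le k-2$. Summing, $\|a_k-\lambda^l\|\le3\omega_l$ for all $l<k$. By (F2),
$$\|\nabla\Psi_k(a_k)\|_*\le\sum_{l<k}\frac{3\omega_l}{12K\omega_l}\le\frac14,\qquad\text{so}\quad|\nabla\Psi_k(a_k)|\le h/4. \tag{6}$$

By (5) and (6), $n\mathbb E[y_z(a_k)]\le n\rho+2h$. The point $a_k$ does not depend on $G_k$, which has $n/(2K)$ requests. By (F1) and (4), except with probability $2me^{-K}$,
$$\Big|2K\sum_{z\in G_k}y_z(a_k)-n\mathbb E[y_z(a_k)]\Big|\le2K\sqrt{n\rho+2h}+2K^2\le\frac{8Kh}{\sqrt M}.$$
This vector has dual norm at most $16K/\sqrt M$.

The function $\Psi_k$ is $\mu$-strongly convex with $\mu=1/(24K^2\omega_k)$. By (F3), the exact minimizer in step $k$ of Clear is within $384K^3\omega_k/\sqrt M\le\omega_k/2$ of $a_k$. By Lemma E.3, except with probability $3mT^2e^{-K}$, the point $\lambda^k$ is within $200K^2/(\mu M)\le\omega_k/2$ of that minimizer. This completes the induction. As $K\le T$, the total failure probability is at most $5mT^3e^{-K}$.

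*Conclusion.* Since $a_K\in[0,R]^m$, clipping gives $\|\pi-a_K\|_2\le\omega_K\le\tau/T$. By Lemma E.1, replacing $a_K$ with $\pi$ changes the left side of (5) by at most $2\le h[i]/4$. So $|d|\le3h/2$ by (6). If $i$ is off peg, then $a_K[i]-r[i]$ is nonzero and has the sign of $\pi[i]-r[i]$. In that case (5) gives $\operatorname{sign}(\pi[i]-r[i])\,d[i]\ge h[i]/2$. ∎

**Lemma C.1.** *With tame noise, every interval $I\subseteq I_j$ satisfies $|Z_j(I)|\le8h_j$ and*
$$s_j[i]\,Z_j(I)[i]\ge4\chi_j[i]\Big(\frac{2K|I|}{n_j}-1\Big)\quad\text{for all off-peg }i.$$

**Proof.** Remove the last round of $I$. What remains is empty or passed test (1), and the counter's error on it is at most $2N\le\chi_j$. The last round changes each coordinate by at most $1$. This proves the first claim, and it gives
$$s_j[i]Z_j(I)[i]\ge\frac{h_j[i]\,|I|}{2n_j}-3\chi_j[i]-\frac{h_j[i]}{2n_j}-1 .$$
Off-peg resources exist only when $n_j\ge16K$, and then each of the last two terms is at most $\chi_j[i]/2$. Substituting $h_j=16K\chi_j$ finishes the proof. ∎

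**Proof of Lemma 4.2.** Condition also on all requests, on all solver noise, and on $U_1,\dots,U_{j-1}$. This determines whether window $j$ is run, and it determines $r_j$ and $\pi_j$.

It also determines the number $L$ of rounds that window $j$ actually lasts. Indeed, the tests in that window concern only $\pi_{j-1}$ and $\pi_j$, and they do not depend on which price is posted.

If $U_j\ge L$, then $I_j$ is empty. Otherwise $|I_j|\ge L-U_j$. Let $k\le K-1$ be the largest integer with $kn_j/K<L$. When $U_j=\ell n_j/K$ with $\ell\le k$, we have $2K|I_j|/n_j\ge2(k-\ell)$. For an off-peg $i$, Lemma C.1 therefore gives
$$\mathbb E\big[s_j[i]Z_j[i]\big]\ge\frac{4\chi_j[i]}{2^K-1}\sum_{\ell=0}^k2^\ell\big(2(k-\ell)-1\big)\ge\frac{4\chi_j[i]}{2^K-1}\Big(\sum_{\ell<k}2^\ell-2^k\Big)=-\frac{4\chi_j[i]}{2^K-1}.$$

We have $|\pi_j-r_j|\le R$, $4\chi_j\le T$ and $J\le T$. So the off-peg terms contribute at least $-mT^2R/(2^K-1)\ge-\beta/8$ in expectation. The other terms contribute at least $-\tau m\sum_j|I_j|\ge-\beta/8$. ∎

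**Proof of Lemma 4.3.** Write $r_j=\varphi'(u)$. If window $j$ opens a phase, then $u=u_j$ and $|Y_{j-1}-u|\le N$.

Otherwise $u=u_{j-1}$, and $Y_{j-1}-u$ is the sum of four terms:

* the error of the main counter;
* the part of $Z_{j-2}$ booked during window $j-1$, which is zero unless window $j-2$ is in the same phase;
* $Z_{j-1}$;
* $-\sigma_{j-1}$.

The vectors $h_j$ are nondecreasing within a phase. By Lemma C.1, in both cases $|Y_{j-1}-u|\le18h_j$. Hence $|Y_j-u|\le27h_j\le1/\eta$.

Convexity, and the bound $e^x\le1+x+x^2$ for $|x|\le1$, give in each coordinate
$$\varphi(Y_{j-1})\ge\varphi(u)+r_j(Y_{j-1}-u),\qquad\varphi(Y_j)\le\varphi(u)+r_j(Y_j-u)+r_j\eta(27h_j)^2 .$$
Subtracting, $\varphi(Y_j)-\varphi(Y_{j-1})\le r_j(Z_j-\sigma_j+729\eta h_j^2)\le r_jZ_j$. Sum over the coordinates. ∎

**Proof of Lemma 4.4.** The first candidate of a phase always passes its test. It has no off-peg resource and is monitored for at most $24K$ rounds.

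For any other candidate $j$, condition on the history at the start of window $j-1$. This fixes $n_j$, $\rho$, $h_j$ and $r_j$. Imagine training $\pi_j$ on the next $n_j/2$ requests and monitoring it on the following $3n_j$, whether or not the phase survives. Suppose that the training rounds lie in one piece, so that Lemma 4.1 applies.

Given its conclusion, let $I$ be a monitored interval in that same piece. By (F1) and (4), each coordinate satisfies
$$\Big|Z_j(I)-\frac{|I|}{n_j}d\Big|\le\sqrt{6K(n_j\rho+2h_j)}+K\le\chi_j$$
except with probability $2e^{-K}$. The counter adds an error of at most $\chi_j$, so (1) holds for $I$.

Take a union bound over windows, intervals and resources. Except with probability $7mT^4e^{-K}\le\beta/8$, no test fails while its phase lies within one piece. On this event, every phase but the last contains the final round of some piece other than the last piece. So there are at most $S$ phases.

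A phase has at most $K$ windows. All but its last are complete, and the last has nominal length $8K$ or twice that of its predecessor. Thus the vectors $n_j\rho$ sum to at most $3B+8KS$. By (2),
$$\sum_j\sigma_j\le1800\,\eta M^2\big(KSD^2+3B+8KS\big)\le\frac{14400\,KM^2(9KSD^2+3B)}{\alpha B}\le\frac{\alpha B}8 .\qquad∎$$

**Proof of Theorem 4.5.** Privacy is Lemma E.4. Fix tame noise, and let $t^*$ be the last round in which a price is posted. The intervals $I_j$ partition $\{1,\dots,t^*\}$. Lemmas 4.2 and 4.3 and (3) give
$$\mathbb E\sum_{t\le t^*}\lambda_t\cdot(y_t-\rho_t)=\mathbb E\sum_j\pi_j\cdot Z_j\ge\mathbb E\,\Phi(Y_J)-\frac{3\beta}8. \tag{7}$$
The left side is at most $2T$ by Lemma E.1. By Markov's inequality,
$$\Pr[\Phi(Y_J)\ge R]\le3T/R=\beta/(8T).$$

If the algorithm halts, then $|Y_J-u_{J+1}|\le N$, so $\Phi(Y_J)\ge Re^{-\eta N}/\eta\ge R$. Hence it halts with probability at most $\beta/(8T)$.

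*Reward.* Both $\lambda_t$ and the event $\{t\le t^*\}$ are determined before $z_t$ is drawn. Apply Lemma 2.1 with $\theta=1-\alpha/2$, so that $\theta B_t=\rho_t$. By (7), the expected reward is at least
$$\theta\,\mathrm{OPT}-T\Pr[\text{halt}]-\tfrac{3\beta}8-\tau mT\ge\theta\,\mathrm{OPT}-\tfrac{5\beta}8 .$$
Noise that is not tame costs at most another $\beta/8$.

*Feasibility.* Suppose that $\Phi(Y_J)<R$ and that the event of Lemma 4.4 holds. By (3),
$$\sum_{t\le t^*}y_t=\sum_{t\le t^*}\rho_t+Y_J+\sum_j\sigma_j\le(1-\alpha/4)B .$$
Lemma E.2 gives feasibility. Each of the four failure events used has probability at most $\beta/8$. ∎

## D Omitted Proofs for the Lower Bound

**Proof of Lemma 5.1.** The index $t$ ranges over the market rounds of the piece. Let $a_t$ be the availabilities and $c_t[i]=a_t[i]x_t[i]$ the realized costs.

*Case $\delta=0$.* Fix $t$ and condition on $a_t$. The coordinates of $w$ remain independent, and $\mathbb E[w[i]\mid a_t[i]=1]=2\,\mathbb E[w[i]^2]=1/24$.

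Let $x'$ be the action in round $t$ when all other availabilities in the piece are set to zero. By group privacy, the law of $x_t$ given $q$ is within a factor $e^{\varepsilon\nu}$ of the law of $x'$. So the law of $(q,x_t)$ has KL divergence at most $\varepsilon\nu$ from the product law of $(q,x')$.

Consider the statistic $W(q,x)=\sum_{i\in\mathcal A}a_t[i]x[i](w[i]-\frac1{24})$. Under the product law and given $x'$, it is a sum of independent centered terms, each with range at most $1/2$. It is therefore sub-Gaussian with variance proxy $m/16$. The Donsker–Varadhan inequality gives
$$|\mathbb E\,W(q,x_t)|\le\sqrt{2\varepsilon\nu m/16}=m\,\mathrm{err}(\nu).$$
Summing over $t$ proves the claim, since $1/24\ge1/300$.

*Case $\delta>0$.* Let $k_i=\frac12(\frac1{16}-w[i]^2)$ and $\kappa_i=k_i/(q[i](1-q[i]))\le1/8$. The function $k_i$ vanishes at both ends of $[\frac14,\frac34]$ and has derivative $-w[i]$. Integrating by parts and differentiating the Bernoulli likelihood,
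$$\mathbb E\big[w[i]C[i]\big]=\mathbb E\Big[k_i\frac{\partial\,\mathbb E[C[i]\mid q]}{\partial q[i]}\Big]=\sum_t\mathbb E\big[\kappa_iC[i](a_t[i]-q[i])\big].$$

Split $C=c_t+(C-c_t)$. Since $c_t[i](a_t[i]-q[i])=c_t[i](1-q[i])$, the first parts sum to $\mathbb E[k_iC[i]/q[i]]$. We have $C[i]\le\nu$ and $\Pr[k_i<1/300]\le1/16$. So this sum is at least $\frac1{300}(\mathbb E\,C[i]-\nu/16)$.

It remains to bound the mean of
$$W_t=\sum_{i\in\mathcal A}\kappa_i(C-c_t)[i]\,(a_t[i]-q[i]),\qquad|W_t|\le\nu m/8 .$$
Let $W'_t$ be the same expression when the algorithm is run with $a_t$ replaced by zero. Given $q$, the actions in that run are independent of $a_t$. Hence $\mathbb E W'_t=0$ and $\mathbb E|W'_t|\le\nu\sqrt m/16$.

Given $q$ and all requests, $W_t$ is a function of the actions outside round $t$. Applying JDP to its positive and negative parts, and using $e^\varepsilon\le1+2\varepsilon$,
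$$\mathbb E W_t\ge-2\varepsilon\,\mathbb E|W'_t|-2\delta\nu m/8\ge-m\,\mathrm{err}(\nu).$$
Summing over $t$ finishes the proof. ∎

**Proof of Theorem 5.2.** Write $\mathrm{ALG}=\sum_tf_t(x_t)$.

*The term $\sqrt B$.* Use i.i.d. requests whose reward and first cost coordinate both equal $bx[1]$, where $b\sim\mathrm{Bernoulli}(1/4)$. All other costs are zero. Then $\mathrm{OPT}=B$. When no budget is exceeded, $\mathrm{ALG}\le\min\{X,B\}$ with $X\sim\mathrm{Bin}(4B,1/4)$. The regret is thus at least $\mathbb E(B-X)^+-1=\Omega(\sqrt B)$.

*The instance for the privacy term.* Let $n=\lfloor10^{-7}\min\{D_0,T\}\rfloor$. If $n=0$, the privacy term is $O(\sqrt B)$ and we are done. Otherwise, $\mathrm{err}(n+1)\le1/4800$ for both kinds of privacy.

Split the horizon into $S'=\min\{S,\lfloor T/n\rfloor\}$ intervals with lengths $T_s\ge n$. Draw an independent vector $q_s$ for each, and let $w_s=q_s-\frac12\mathbf 1$. In interval $s$, each request is a market request with parameters $(p_s,q_s)$ with probability $n/T_s$, and a filler otherwise. With $\gamma=1/(5\sqrt{S'})$, the values are
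$$p_1=\tfrac12\mathbf 1,\qquad A_s[i]=\mathbb 1\big\{|p_s[i]-\tfrac12|\le\tfrac18\big\},\qquad p_{s+1}[i]=p_s[i]+\gamma A_s[i]w_s[i].$$
Every draw of $(q_s)_s$ is an oblivious instance with at most $S$ pieces.

Each $p_s[i]$ is a martingale in $[\frac14,\frac34]$ with variance at most $S'\gamma^2/48$. By Chebyshev's inequality, $\Pr[A_s[i]=0]\le1/16$.

*Regret decomposition.* Let $\nu_s$ be the number of market requests in interval $s$, and $C_s$ their total cost. Let $T_f$ be the total number of fillers. Set $Q_s=\sum_{s'\le s}(C_{s'}-\frac{\nu_{s'}}4\mathbf 1)$ and $Q=Q_{S'}$. Write $\langle\cdot\rangle$ for the average over the $m$ coordinates.

The baseline may accept fillers in full, and accept each available unit of resource $i$ with probability $1/(4q_s[i])$. This follows the plan, so
$$\mathbb E\,\mathrm{OPT}\ge\mathbb E\Big[\sum_s\frac{\nu_s}4\langle p_s\rangle+\frac{T_f}4\Big].$$

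The algorithm always spends at most $T_f/4$ of resource $i$ on fillers. When no budget is exceeded, it spends at most $T_f/4-Q[i]^+$ on them. Since $Q^+\le T$,
$$\mathbb E[\mathrm{OPT}-\mathrm{ALG}]\ge\mathbb E\Big\langle Q^+-\sum_sp_s(Q_s-Q_{s-1})\Big\rangle-1 .$$

Summation by parts gives $\sum_sp_s(Q_s-Q_{s-1})=p_{S'+1}Q-\gamma\sum_sA_sw_sQ_s$. Also, $Q^+-p_{S'+1}Q\ge|Q|/4$. Because the algorithm is online, the centered vector $w_s$ is independent of $(A_s,Q_{s-1},\nu_s)$. Therefore
$$\mathbb E[\mathrm{OPT}-\mathrm{ALG}]\ge\tfrac14\mathbb E\langle|Q|\rangle+\gamma\sum_s\mathbb E\langle A_sw_sC_s\rangle-1. \tag{8}$$

*Applying Lemma 5.1.* The variable $\nu_s$ is binomial with mean $n$, so its size-biased version has mean at most $n+1$. As $\mathrm{err}$ is concave and increasing,
$$\mathbb E[\nu_s\,\mathrm{err}(\nu_s)]\le n\,\mathrm{err}(n+1)\le n/4800 .$$
Moreover, $\mathbb E[(1-A_s)C_s]\le n/16$, because $C_s\le\nu_s$ and $A_s$ is independent of $\nu_s$.

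Apply Lemma 5.1 with $\mathcal A=\{i:A_s[i]=1\}$, conditionally on the earlier intervals and on the market positions. This gives
$$\mathbb E\langle A_sw_sC_s\rangle\ge\tfrac1{300}\big(\mathbb E\langle C_s\rangle-\tfrac{3n}{16}\big).$$
Since $\sum_s\mathbb E\langle C_s\rangle=nS'/4+\mathbb E\langle Q\rangle$, inequality (8) yields
$$\mathbb E[\mathrm{OPT}-\mathrm{ALG}]\ge\tfrac14\mathbb E\langle|Q|\rangle+\frac\gamma{300}\Big(\frac{nS'}{16}+\mathbb E\langle Q\rangle\Big)-1\ge\frac{n\sqrt{S'}}{24000}-1 .$$

Some draw of $(q_s)_s$ attains this bound, and
$$n\sqrt{S'}\ge\min\{n\sqrt S,\sqrt{nT/2}\}=\Omega\big(\min\{D_0\sqrt S,\sqrt{D_0B},B\}\big).$$
The worse of the two constructions proves the regret bound.

Finally, an $(\alpha,1/T)$-accurate algorithm has regret at most $4\alpha B+1$. Comparing this with the regret bound and solving for $B$ gives the last claim. ∎

## E Technical Lemmas

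We use three standard facts. Below, $\|\cdot\|$ is the norm of Algorithm 3. Its dual norm $\|v\|_*$ is the $\ell_K$ norm of $(v[i]/h[i])_i$.

* **(F1)** (Bernstein.) A sum $X$ of independent $[0,1]$-valued variables satisfies $|X-\mathbb EX|\le\sqrt{2K\,\mathbb EX}+K$ except with probability $2e^{-K}$.
* **(F2)** For $p\in(1,2]$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994). So $\frac12\|\cdot\|^2$ is $(1/K)$-strongly convex, and its gradient at $\lambda$ has dual norm $\|\lambda\|$. Since $m^{1/K}\le2$, we have $\|v/h\|_\infty\le\|v\|_*\le2\|v/h\|_\infty$ and $\|\lambda\|\le h\cdot|\lambda|\le2\|\lambda\|$.
* **(F3)** Suppose that $F$ and $F+\Delta$ are $\mu$-strongly convex, with minimizers $a$ and $a'$, and that $\Delta$ is differentiable. Then $\|a-a'\|\le\|\nabla\Delta(a)\|_*/\mu$.

**Lemma E.1.** *The function $g_z$ is convex, $\nabla g_z=-y_z$, and $y_z$ is $(1/\tau)$-Lipschitz in $\ell_2$. Moreover, $\lambda\cdot y_z(\lambda)\le2$, and $y_z(\lambda)[i]=1$ whenever $\lambda[i]\le0$.*

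**Proof.** The map $\lambda\mapsto g_z(-\lambda)$ is the conjugate of a $\tau$-strongly convex function of $y$. This gives the first three claims. Comparing with the void action and $y=0$ gives $\lambda\cdot y_z(\lambda)\le1+\tau m/2$. If $\lambda[i]\le0$, the objective is strictly increasing in $y[i]$ on $[0,1]$. ∎

**Lemma E.2.** *If $B\ge64K/\alpha^2$, the probability that $\sum_ty_t\le(1-\alpha/4)B$ and yet some budget is exceeded is at most $me^{-K}\le\beta/8$.*

**Proof.** Let $s=\alpha/8$. Given the past and $z_t$, the cost $c_t(x_t)[i]$ lies in $[0,1]$ and has mean at most $y_t[i]$. So $\exp\sum_t\big(s\,c_t(x_t)[i]-(e^s-1)y_t[i]\big)$ has mean at most $1$. By Markov's inequality, except with probability $e^{-K}$,
$$\sum_tc_t(x_t)[i]\le(1+s)\sum_ty_t[i]+K/s .$$
When $\sum_ty_t\le(1-\alpha/4)B$, the right side is at most $B$. ∎

**Lemma E.3 (Private solver).** *Let $H=2K\sum_{z\in G}g_z$, where $2K|G|\le2T$. Let $W$ be a public $\mu$-strongly convex function on $\mathbb R^m$, let $h\ge MD$, and let $a$ minimize $H+W$. There is a procedure that returns a point within distance $200K^2/(\mu M)$ of $a$, except with probability $3mT^2e^{-K}$. It is $(\varepsilon/4)$-differentially private if $\delta=0$. Otherwise, it makes Gaussian releases of total cost at most $m/(64D^2)$, where a release with $\ell_2$ sensitivity $\Delta$ and variance $\varsigma^2$ costs $\Delta^2/(2\varsigma^2)$.*

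**Proof.** *Case $\delta=0$.* Replacing one request changes $\nabla H$ by at most $4K/(MD)$ in dual norm. By (F2) and (F3), the vector $(h[i]a[i])_i$ has $\ell_1$ sensitivity at most $8K/(\mu MD)$. Add Laplace noise of scale $32K/(\varepsilon\mu MD)$ to each of its coordinates. This is $(\varepsilon/4)$-private. Since $D=m/\varepsilon$, the error is at most $32K^2/(\mu M)$ except with probability $me^{-K}$.

*Case $\delta>0$.* Let $\varsigma=12KDT$. For $k=1,\dots,T^2$, let $\bar v_{k-1}$ be the average of $v_1,\dots,v_{k-1}$, with $\bar v_0=0$. Compute
$$b_k=\arg\min_b\{\bar v_{k-1}\cdot b+W(b)\},\qquad v_k=\nabla H(b_k)+\zeta_k,\qquad\zeta_k\sim\mathcal N(0,\varsigma^2I).$$
Return the average of the points $b_k$. Each $v_k$ has sensitivity $2K\sqrt m$, so the total cost is $m/(72D^2)$. Except with probability $2mT^2e^{-K}$, every $v_k$ satisfies $\|v_k\|_*\le\Gamma:=4\varsigma\sqrt K/(MD)$.

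Let $L_k(b)=v_k\cdot b+W(b)$. The function $L_1+\dots+L_k$ is $k\mu$-strongly convex and has subgradient $v_k-\bar v_{k-1}$ at $b_k$. So its value at $b_k$ exceeds its minimum by at most $2\Gamma^2/(k\mu)$. Since $b_k$ minimizes $L_1+\dots+L_{k-1}$, these bounds telescope to
$$\sum_k\big(L_k(b_k)-L_k(a)\big)\le2\Gamma^2K/\mu .$$

Let $d_k=b_k-a$. Convexity of $H$ and strong convexity of $H+W$ give
$$L_k(b_k)-L_k(a)\ge\tfrac\mu2\|d_k\|^2+\zeta_k\cdot d_k .$$

For $s>0$, the variable $\exp\sum_k(-s\,\zeta_k\cdot d_k-\frac12s^2\varsigma^2\|d_k\|_2^2)$ has mean one. Take $s=\mu M^2D^2/(2\varsigma^2)$ and use $\|d_k\|_2\le\|d_k\|/(MD)$. Except with probability $e^{-K}$,
$$-\sum_k\zeta_k\cdot d_k\le\tfrac\mu4\sum_k\|d_k\|^2+\Gamma^2K/\mu .$$

The last three displays give $\sum_k\|d_k\|^2\le12\Gamma^2K/\mu^2$. The average of the $b_k$ is thus within $\Gamma\sqrt{12K}/(\mu T)\le200K^2/(\mu M)$ of $a$. ∎

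**Lemma E.4.** *Algorithms 1 and 2 are $(\varepsilon,\delta)$-JDP.*

**Proof.** Consider the transcript of all noisy releases and all adoption times. It determines every price, window and test outcome. Along any fixed transcript, the request $z_t$ enters at most four mechanisms: the main counter, two trial counters, and one call to the solver. In a counter it affects at most $K$ releases, each with $\ell_1$ sensitivity $m$ and $\ell_2$ sensitivity $\sqrt m$.

If $\delta=0$, each mechanism changes the density of the transcript by a factor of at most $e^{\varepsilon/4}$.

If $\delta>0$, each mechanism has Gaussian cost at most $m/(64D^2)$. So the total cost along every transcript is at most $\varrho=\varepsilon^2/(16\ln(1/\delta))$. Given the earlier releases, the privacy loss of a release is $\mathcal N(\varrho',2\varrho')$ for some $\varrho'$ no larger than its cost. The exponential supermartingale then shows that the total loss $L$ satisfies $\mathbb Ee^{sL}\le e^{s(s+1)\varrho}$ for all $s>0$. This is $\varrho$-zero-concentrated privacy, which implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-differential privacy (Bun and Steinke, 2016). The first parameter is at most $\varepsilon$.

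In both cases the transcript is $(\varepsilon,\delta)$-differentially private. Each action $x_s$ is a function of the transcript, of $z_s$, and of independent randomness. The actions outside round $t$ are therefore a post-processing of the transcript that does not use $z_t$. ∎
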